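# On the Cost of Similarity Joins without Transitive Closure in Generative SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative SPARQL (Thapa and Staab 2026) joins generated values by similarity. It keeps `Join` commutative and associative by closing similarity transitively, which can make unrelated values compatible. We determine how much a binding must store to avoid this. Suppose that a join of any number of values must succeed if they lie within distance $r$ of a common term, may succeed only if they lie at distance less than $R$ from a common term, and must succeed or fail regardless of the join order. For binary strings of length $d$ under Hamming distance, with $1\le r<R\le d/2$, the optimal worst-case size of a binding is $2^{R(1-H((R-r)/2R))}$ bits, where $H$ is binary entropy. For a $1/d$-dense set of $2^{\mathrm{poly}(d)}$ unit vectors in $\mathbb R^d$, with fixed $0<r<R<\sqrt2$, it is $(1-r^2/R^2)^{-d/2}$ bits. Both formulas are exact up to factors polynomial in $d$. The lower bounds cover arbitrary merge operators, including randomized ones. In contrast, one stored term suffices for $R>2r$ if the order may matter.

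## 1 Introduction

SPARQL optimizers reorder joins because `Join` is commutative and associative (Pérez, Arenas, and Gutierrez 2009). These laws are immediate when shared variables are compared by equality. Values produced by a language model are seldom equal, so it is natural to compare them by similarity, which is not transitive.

Thapa and Staab (2026) recover the laws for their generative extension of SPARQL by taking the transitive closure of the similarity relation. Two bindings are compatible if they lie in the same class, and their join keeps one representative of that class. Bindings stay small, but the similarity threshold no longer limits how different two joined values can be.

**Example 1.** Call two words similar if they differ in at most one position, and consider the query

```
SELECT ?w WHERE {
  GenOp("Solve clue A" AS ?w, M).
  GenOp("Solve clue B" AS ?w, M).
  GenOp("Solve clue C" AS ?w, M).
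}
```

Suppose the three calls return {cat}, {cot, dog} and {cog}. The chain cat–cot–cog–dog makes *cat* compatible with *dog*, although they differ in every position. One could instead keep the first value and compare the others with it directly. Then the order cot, cat, cog succeeds, while the order cat, cot, cog fails.

A natural repair is to let a binding carry a little more, such as several representatives, a centre and a radius, or a sketch, and to allow some slack in the threshold. We show that no such repair stays small, even with generous slack.

**Contributions.** (i) We define merge operators with arbitrary bindings. For the lower bounds we assume only that the *success* of a join is independent of its order, which is weaker than the two join laws. (ii) For binary strings and for dense sets of unit vectors, in the parameter ranges above, we determine the optimal binding size up to polynomial factors (Theorems 2 and 3). Storing the ranges of random linear functions is optimal. (iii) For strings with $r=\Omega(d)$, we show that merely preventing a string from joining with its complement forces $\Omega(nd)$ bits in an $n$-way join, for $n$ up to $2^{\Omega(d)}$ (Corollary 1). Keeping every joined value is thus optimal up to a constant factor. (iv) We extend the lower bound to randomized operators and, in a weaker form, to duplicate-insensitive operators that are correct only on joins of bounded length (Theorem 1).

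## 2 Related Work

The GenSPARQL system of Wu et al. (2026) uses a separate threshold join, based on cosine or Jaccard similarity, and leaves the other joins unchanged. Commutative and associative merging is also assumed in entity resolution (Benjelloun et al. 2009) and data cleaning (Bertossi, Kolahi, and Lakshmanan 2013), where a standard choice is to keep all merged values. We are not aware of lower bounds on binding size in these settings.

A left-deep join reads its values as an insertion-only stream. There, the radius and diameter can be approximated within factor 2 using one stored point, and exponential space bounds are known only for smaller factors (Agarwal and Sharathkumar 2015). Mergeable summaries (Agarwal et al. 2013) must be accurate in every merge order, but need not give the same answer in each. Feldman et al. (2010) relate streaming to merging for functions that do not depend on order. Our upper bounds use the familiar method of random projections, as Indyk (2003) does for the diameter.

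The closest lower bounds concern the diameter in streams with deletions. Khanna et al. (2025) show that factor $c$ needs $N^{\Omega(1/c)}$ space in some $N$-point metrics. Padaki, Singal, and Waingarten (2026) prove $N^{\tilde\Omega(1/c^2)}$ for Euclidean space. Both proofs pass through linear sketches. Our span is a nonlinear analogue of the linear spans used there, and our treatment of randomization adapts the random multiplicities of Khanna et al. Giliberti and Hajiaghayi (2026) obtain a lower bound for short dynamic streams by comparing an information quantity across chord lengths on the sphere. That is the nearest precedent we know for our comparison of distances in Section 4.3.

Those bounds do not apply to joins, which need neither deletions nor linearity, and the two models can differ exponentially. In the sparse random graphs of Khanna et al., distinct balls of radius 1 share $O(1)$ points. The operator that stores the set of possible centres is then exact, associative and of logarithmic size.

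Alon, Jin, and Sudakov (2024) prove that Hamming balls of radius $r$ have Helly number $2^{r+1}$, which corresponds to our case $R=r+1$. They also study systems of pairs $(x_i,p_i)$ with $\mathrm{dist}(x_i,p_i)\ge R$ and $\mathrm{dist}(x_i,p_j)\le r$ for $i\ne j$. Their upper bound on such systems has the same exponential rate as our Theorem 2. These systems cannot supply our lower bound, since for $R>3r$ the triangle inequality allows at most two pairs.

## 3 Merge Operators and Their Semantics

Fix a variable $v$. Let $\mathcal T$ be the finite set of generated terms that can bind it, with a metric $\mathrm{dist}$. We assume that similarity decreases with distance, so that the threshold of $v$ corresponds to a radius $r$. Write
$$N(x)=\{a\in\mathcal T:\mathrm{dist}(x,a)\le r\}.$$

We consider two kinds of term sets.

- **Strings.** Here $\mathcal T=\{0,1\}^d$, with Hamming distance.
- **Embeddings.** Here $\mathcal T$ is a set of unit vectors in $\mathbb R^d$, with Euclidean distance, so cosine similarity equals $1-\mathrm{dist}^2/2$. The set is *$\varepsilon$-dense* if every unit vector is within distance $\varepsilon$ of a term.

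Logarithms are in base 2 unless written $\ln$.

**Definition 1 (Merge operator).** A merge operator consists of a set $Q$ of *bindings*, a map $\iota:\mathcal T\to Q$, an operation $\oplus:Q\times Q\to Q$, and a subset $F\subseteq Q$. The *value* of a nonempty sequence $a_1,\dots,a_n$ of terms is
$$(\cdots(\iota(a_1)\oplus\iota(a_2))\oplus\cdots)\oplus\iota(a_n).$$
The sequence is *accepted* if its value is in $F$. The operator is *order-independent* if acceptance depends only on the multiset of terms. It is *strict* if $Q\setminus F$ consists of one element $\bot$, which is absorbing for $\oplus$ and is not in the image of $\iota$.

A strict operator defines a `Join` in the format of Thapa and Staab. Two bindings are compatible if their merge is not $\bot$, and the joined mapping contains that merge. A non-strict operator may postpone its test to the end, as a linear sketch does. Operators may depend on $\mathcal T$ and on the thresholds in any way.

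**Proposition 1.** *If the `Join` of a strict operator is commutative and associative, then the operator is order-independent. If $\oplus$ is commutative and associative, then so is its `Join`.*

*Proof.* For a term $a$, let $P_a$ be a `GenOp` without placeholders whose only solution is $\{v\mapsto\iota(a)\}$. The left-deep join of $P_{a_1},\dots,P_{a_n}$ is nonempty exactly when $a_1,\dots,a_n$ is accepted. The two laws allow its operands to be permuted. For the second claim, treat "unbound" as an identity for $\oplus$ and argue one variable at a time, using that $\bot$ is absorbing. ∎

**Definition 2 (Faithfulness).** Let $R>r$. An operator is *complete* if it accepts every sequence contained in some $N(x)$. It is *sound* if, for every accepted sequence, some term is at distance less than $R$ from all its members. It is *faithful* if it is complete and sound.

Completeness says that variants of one term can be joined. Soundness says that every successful join has a reasonable representative.

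**Definition 3 (Size).** Let $s(n)$ be the logarithm of the number of values taken by sequences of length at most $n$. The *size* of the operator is $\sup_n s(n)$.

**Example 2.** The following strict operators are all complete.

| Binding | Test | Order-independent | Sound | Bound on $s(n)$ |
|---|---|---|---|---|
| Class representative (Thapa and Staab) | Same class | Yes | Not in general | $\log\lvert\mathcal T\rvert+1$ |
| First term | Within $2r$ of it | Not in general | If $R>2r$ | $\log\lvert\mathcal T\rvert+1$ |
| Set of all terms | Inside some $N(x)$ | Yes | Yes | $n\log\lvert\mathcal T\rvert+1$ |

**Remark 1.** We study only the join laws. If filters can also be pushed into either operand of a join, then compatible terms must pass the same filters on $v$. For a complete operator, such filters are therefore constant on the classes of the transitive closure, whatever the bindings store.

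## 4 Spans and Chaining

In Sections 4.1 and 4.2 we fix an order-independent operator, which need not be faithful.

### 4.1 Span and Rank

We write $+$ for the sum of finite multisets, regard terms and sets as multisets, and declare the empty multiset accepted. Following the Myhill–Nerode construction, write $A\equiv B$ if, for every multiset $C$, the multisets $A+C$ and $B+C$ are both accepted or both rejected.

**Definition 4.** The *span* of $S\subseteq\mathcal T$ is
$$\mathrm{span}(S)=\{a\in\mathcal T: a+A\equiv B\text{ for some multisets }A,B\text{ over }S\}.$$
A set $I$ is *independent* if $a\notin\mathrm{span}(I\setminus\{a\})$ for all $a\in I$. The *rank* of the operator is the largest cardinality of an independent set. We write $K_x=\mathrm{span}(N(x))$.

The span is monotone, and $S\subseteq\mathrm{span}(S)$.

**Lemma 1.**

1. *Equivalences can be added. Sequences with the same value have equivalent multisets.*
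2. *For every multiset $A$ over $\mathrm{span}(S)$, there are multisets $A_1,A_2$ over $S$ with $A+A_1\equiv A_2$. Moreover, $\mathrm{span}(\mathrm{span}(S))=\mathrm{span}(S)$.*
3. *Distinct nonempty subsets of an independent set have distinct values, however they are ordered. Hence an operator of rank $b\ge1$ satisfies*
$$s(n)\ge\log\sum_{i=1}^{n}\binom bi,$$
*and its size is at least $b-1$.*

*Proof.* (1) By definition, $A\equiv B$ implies $A+C\equiv B+C$. Using this twice adds two equivalences. Two sequences with the same value still have the same value after the same terms are appended to both.

(2) For the first claim, add the defining equivalences of the members of $A$. Now suppose that $a+A\equiv B$, with $A,B$ over $\mathrm{span}(S)$. Choose $A_1,A_2,B_1,B_2$ over $S$ with $A+A_1\equiv A_2$ and $B+B_1\equiv B_2$. Then
$$a+A_2+B_1\equiv a+A+A_1+B_1\equiv B+A_1+B_1\equiv A_1+B_2,$$
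so $a\in\mathrm{span}(S)$.

(3) Suppose distinct subsets $X,Y$ of an independent set $I$ have the same value, and say $a\in X\setminus Y$. Then $a+(X\setminus\{a\})\equiv Y$. This puts $a$ in $\mathrm{span}(I\setminus\{a\})$, a contradiction. ∎

### 4.2 A Resampling Inequality

We use the theorem of Motzkin and Straus (1965) in the following form. Let a finite graph have nonnegative vertex weights $w_u$, and let every set of pairwise nonadjacent vertices have at most $b$ members. Then
$$\Big(\sum_u w_u\Big)^2\le b\sum_{(u,u')}w_uw_{u'},$$
where the sum on the right is over ordered pairs of equal or adjacent vertices.

**Lemma 2.** *Let the operator have rank $b$. Let $(x,p)$ and $(x',p')$ be random pairs of terms that are independent and identically distributed given a random variable $z$. Then*
$$\Pr[p\notin K_x]^2\le 2b\,\Pr[p'\notin K_x].$$

*Proof.* Form a graph whose vertices are the pairs $(x,p)$ with $p\notin K_x$. Two distinct vertices $(x,p)$ and $(x',p')$ are adjacent if $p'\notin K_x$ or $p\notin K_{x'}$.

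Suppose $(x_1,p_1),\dots,(x_k,p_k)$ are pairwise nonadjacent. Then $K_{x_i}$ contains every $p_j$ with $j\ne i$, but not $p_i$. So the $p_i$ are distinct. By Lemma 1(2), $K_{x_i}$ also contains $\mathrm{span}(\{p_j:j\ne i\})$. Hence the $p_i$ form an independent set, and $k\le b$.

Fix $z$ and weight each vertex by its conditional probability. If the two random pairs are equal or adjacent vertices, then $p'\notin K_x$ or $p\notin K_{x'}$. These two events are equally likely, so
$$\Pr[p\notin K_x\mid z]^2\le 2b\,\Pr[p'\notin K_x\mid z].$$
Average over $z$ and apply Jensen's inequality. ∎

### 4.3 Chaining

We now show that, when the rank is small, the span of a typical ball contains distant terms.

**Definition 5.** The term set is *$\beta$-chaining* for $(r,R)$ if there is a random triple of terms $(x,p_1,p_2)$ such that:

1. in every outcome, no term is at distance less than $R$ from both $p_1$ and $p_2$;
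2. every order-independent operator of rank $b$ satisfies $\Pr[p_i\notin K_x]\le 2b/\beta$ for $i=1,2$.

The distribution of the triple does not depend on the operator.

**Proposition 2.** *For integers $1\le r<R\le d/2$, the set $\{0,1\}^d$ is $\beta_{\rm str}$-chaining, where*
$$\beta_{\rm str}=2^{R\left(1-H\left(\frac{R-r}{2R}\right)\right)}\ \ge\ e^{r^2/2R}.$$
*The triple can be chosen with $\mathrm{dist}(p_1,p_2)=2R$.*

*Proof.* Fix an order-independent operator of rank $b$. Let $\varphi(h)$ be the probability that $p\notin K_x$, for a uniformly random ordered pair $(x,p)$ at distance $h$. Then $\varphi(h)=0$ for $h\le r$.

*Step 1: a recurrence.* Draw such a pair, and let $z$ be the $h$-dimensional subcube of strings that agree with $x$ wherever $x$ and $p$ agree. Given $z$, the pair is a uniformly random antipodal pair of $z$. Draw a second one, $(x',p')$, independently.

Given $z$, the strings $x$ and $p'$ are independent and uniform in $z$. Their distance $J$ therefore has distribution $\mathrm{Bin}(h,1/2)$. The unconditional law of $(x,p')$ is invariant under permuting and flipping coordinates. So, given $J$, it is uniform over the pairs at distance $J$. Lemma 2 gives
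$$\varphi(h)^2\le 2b\;\mathbb E\,\varphi(J).\tag{1}$$

*Step 2: solving the recurrence.* For $h>r$, put
$$\sigma(h)=\min_{\tau\ge0}\ e^{-\tau r}\cosh^h\tau .$$
The minimum is attained at $\tanh\tau=r/h$ and equals $2^{-h(1-H((h-r)/2h))}$. In particular, $\sigma(h)>0$ and $\sigma(R)=1/\beta_{\rm str}$. The inequality $\cosh\tau\le e^{\tau^2/2}$ gives $\sigma(R)\le e^{-r^2/2R}$.

Let $\lambda=\max_{r<h\le d}\varphi(h)/\sigma(h)$. For all $0\le j\le d$ and $\tau\ge0$, we have $\varphi(j)\le\lambda e^{-2\tau r}\cosh^j(2\tau)$. Hence
$$\mathbb E\,\varphi(J)\le\lambda e^{-2\tau r}\Big(\frac{1+\cosh2\tau}{2}\Big)^h=\lambda\big(e^{-\tau r}\cosh^h\tau\big)^2 .$$
Minimizing over $\tau$ and using (1) gives $\varphi(h)^2\le2b\lambda\,\sigma(h)^2$ for all $h>r$. Thus $\lambda^2\le2b\lambda$, so $\lambda\le2b$ and $\varphi(R)\le2b/\beta_{\rm str}$.

*Step 3: the triple.* Choose $x$ uniformly, and independently choose a uniformly random pair of disjoint sets of $R$ coordinates. Obtain $p_1$ and $p_2$ by flipping $x$ on the respective sets. Then $\Pr[p_i\notin K_x]=\varphi(R)$. Also $\mathrm{dist}(p_1,p_2)=2R$, which gives condition 1 by the triangle inequality. ∎

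On the sphere, a beta distribution replaces the binomial one. Appendix A gives the proof.

**Proposition 3.** *Let $d\ge5$ and $0<3\varepsilon<r<R\le\sqrt2-\varepsilon$. Every finite $\varepsilon$-dense set of unit vectors in $\mathbb R^d$ is $\beta$-chaining with*
$$\beta=\Big(1-\frac{(r-3\varepsilon)^2}{(R+\varepsilon)^2}\Big)^{-(d-4)/2}.$$

## 5 Range Operators

The matching operators store the range of each of several test functions.

**Definition 6.** Functions $f_1,\dots,f_m:\mathcal T\to\mathbb R$ are *separating tests* if each is 1-Lipschitz and, whenever $\mathrm{dist}(x,p)\ge R$, some $i$ satisfies $|f_i(x)-f_i(p)|>r$.

**Proposition 4.** *Suppose there are $m$ separating tests, each taking at most $V$ values. Then there is a strict, faithful operator of size at most $2m\log V+1$ whose merge is commutative, associative and idempotent.*

*Proof.* Consider boxes $\prod_i[l_i,u_i]$, where $l_i\le u_i$ are values of $f_i$. Call a box *feasible* if it is contained in $\prod_i[f_i(x)-r,f_i(x)+r]$ for some term $x$. The bindings are the feasible boxes and $\bot$.

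Let $\iota(a)$ be the one-point box $(f_1(a),\dots,f_m(a))$. Two boxes merge to their smallest enclosing box if it is feasible, and to $\bot$ otherwise. Sub-boxes of feasible boxes are feasible. So every order and bracketing of a merge gives the enclosing box of all operands if that box is feasible, and $\bot$ otherwise. This proves the three laws.

The Lipschitz property gives completeness. If $x$ witnesses that the value of a sequence is feasible, then each member $a$ satisfies $|f_i(a)-f_i(x)|\le r$ for all $i$. Hence $\mathrm{dist}(a,x)<R$, which gives soundness. ∎

The least witness $x$, in a fixed order on terms, can serve as the representative that is shown to the user or inserted into a prompt. We make no claim about the time needed to find it.

**Lemma 3.**

1. *For strings with $1\le r<R\le d/2$, there are $O(d^3\beta_{\rm str})$ separating tests, each taking $d+1$ values.*
2. *For embeddings with fixed $0<r<R$ and large $d$, there are $O(d\,\beta_{\rm emb}\log|\mathcal T|)$ separating tests, where $\beta_{\rm emb}=(1-r^2/R^2)^{-d/2}$.*

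Random linear functions suffice in both cases; see Appendix B.

## 6 Size of Bindings

**Theorem 1 (Lower bounds on rank).** *Let $\mathcal T$ be $\beta$-chaining for $(r,R)$.*

1. *Every faithful, order-independent operator has rank at least $\beta/4$.*
2. *Consider a distribution on finitely many order-independent operators. Suppose that, for each sequence whose outcome faithfulness prescribes, this outcome occurs with probability at least $2/3$. Then one of the operators has rank at least $\beta/12$.*
3. *Suppose acceptance depends only on the set of terms, and the operator is faithful on sequences of length at most $n$, where $n\ge2$. Then its rank is at least $\min\{n-1,\beta/4\}$, and $s(n)\ge\min\{n-1,\beta/4\}-1$.*

*Proof.* Let $(x,p_1,p_2)$ be the triple of Definition 5, and let $E$ be the event that $p_1,p_2\in K_x$. For rank at most $b$, the event fails with probability at most $4b/\beta$. When it holds, Lemma 1(2) gives multisets $A,B$ over $N(x)$ with
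$$p_1+p_2+A\equiv B.\tag{2}$$

(1) The right side of (2) is accepted by completeness, and the left side is rejected by soundness. So $E$ never holds, and $4b/\beta\ge1$.

(2) Let $b$ be the largest rank, and draw the operator independently of the triple. Let $Z$ contain each term of $N(x)$ with an independent multiplicity, uniform in $\{1,\dots,M\}$. Then $Z$ is accepted with probability at least $2/3$, and $Z+p_1+p_2$ with probability at most $1/3$.

Fix an operator and a triple for which $E$ holds. By (2), $Z+B$ and $Z+A+p_1+p_2$ have the same outcome. Adding a fixed multiset $C$ over $N(x)$ changes the law of $Z$ by at most $|C|/M$ in total variation. So the conditional acceptance probabilities of $Z$ and $Z+p_1+p_2$ differ by at most $(|A|+|B|)/M$.

There are finitely many operators and triples, and $A,B$ do not depend on $M$. Letting $M\to\infty$ shows that $E$ fails with probability at least $1/3$. Hence $4b/\beta\ge1/3$.

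(3) Multisets with the same support are now equivalent. If $a+A\equiv B$ with $A,B$ over $S$, then
$$S+a\equiv S+a+A\equiv S+B\equiv S.$$
So $a\in\mathrm{span}(S)$ implies $S+a\equiv S$. It follows that an inclusion-minimal set $I\subseteq N(x)$ with $I\equiv N(x)$ is independent, and $|I|\le b$.

When $E$ holds, we get
$$I+p_1+p_2\equiv N(x)+p_1+p_2\equiv N(x)\equiv I.$$
If $b\le n-2$, then $I$ is accepted and $I+p_1+p_2$ is rejected. In that case $E$ never holds, and $b\ge\beta/4$. The bound on $s(n)$ follows from Lemma 1(3). ∎

**Theorem 2 (Strings).** *Let $\mathcal T=\{0,1\}^d$, and let $1\le r<R\le d/2$ be integers.*

1. *Every faithful, order-independent operator has rank at least $\beta_{\rm str}/4$ and size at least $\beta_{\rm str}/8$. This remains true if soundness is weakened to rejecting the sequences that contain two terms at distance $2R$.*
2. *Some faithful operator with a commutative and associative `Join` has size $O(\beta_{\rm str}\,d^3\log d)$.*

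*Proof.* The rank bound follows from Proposition 2 and Theorem 1(1), whose proof uses soundness only for sequences containing both $p_1$ and $p_2$. By Lemma 1(3), the size is at least $\beta_{\rm str}/4-1$. It is also at least 1, since both outcomes occur, and the larger of these bounds is at least $\beta_{\rm str}/8$. The upper bound follows from Lemma 3(1) and Propositions 4 and 1. ∎

**Theorem 3 (Embeddings).** *Fix $0<r<R<\sqrt2$. Let $d$ be large, and let $\mathcal T$ be a finite $1/d$-dense set of unit vectors in $\mathbb R^d$.*

1. *Every faithful, order-independent operator has rank and size $\Omega(\beta_{\rm emb})$.*
2. *Some faithful operator with a commutative and associative `Join` has size $O(\beta_{\rm emb}\,d\log^2|\mathcal T|)$.*

*The implied constants depend only on $r$ and $R$.*

*Proof.* For $\varepsilon=1/d$ we have $(r-3\varepsilon)/(R+\varepsilon)=r/R-O(1/d)$. The value of $\beta$ in Proposition 3 is therefore $\Theta(\beta_{\rm emb})$. Theorem 1(1) and Lemma 1(3) give the lower bound. Lemma 3(2) and Propositions 4 and 1 give the upper bound, with $V=|\mathcal T|$. ∎

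The size is a supremum over joins of all lengths. The cost is already visible in short joins.

**Corollary 1.** *Let $\mathcal T=\{0,1\}^d$ with $d$ even, and let $r$ be an integer with $0<\gamma d\le r<d/2$. Suppose a complete, order-independent operator never accepts a sequence containing both a string and its complement. Then*
$$s(n)\ge\tfrac12\gamma^2nd\qquad\text{for all }n\le2^{\gamma^2d/2-2}.$$
*Keeping all terms meets these requirements with $s(n)\le nd+1$.*

*Proof.* Theorem 2(1) with $R=d/2$ gives rank $b\ge e^{r^2/d}/4\ge2^{\gamma^2d-2}$. By Lemma 1(3),
$$s(n)\ge\log\binom bn\ge n\log(b/n)\ge\tfrac12\gamma^2nd.$$
The upper bound is the last operator of Example 2. ∎

**Remark 2.** The lower bound with weakened soundness transfers to other similarity measures. Encode $a\in\{0,1\}^d$ by the symbols $(1,a_1),\dots,(d,a_d)$. Two strings at Hamming distance $h$ then share exactly $d-h$ symbols. As words they have edit distance $h$, and as sets they have Jaccard similarity $(d-h)/(d+h)$. An operator on any term set containing these encodings can be restricted to them.

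**Example 3.** Take $d=768$. Require a join to succeed if its values have cosine similarity at least $0.9$ to a common term, and allow it to succeed only if they have similarity above $0.5$ to a common term. Then $r^2=0.2$ and $R=1>2r$, so one stored term suffices if the order may matter. For a sufficiently dense term set, Proposition 3 and Theorem 1 show that order independence forces rank above $2^{120}$. The embeddings of a particular model may be far from dense, and the bound need not apply to them.

## 7 Conclusions and Future Work

For binary strings and dense embeddings, the transitive closure in generative SPARQL cannot be replaced by a compact, faithful, order-independent test. We determined the necessary binding size up to polynomial factors and showed that range operators attain it. In the setting of Corollary 1, a semantics must either join complementary strings, let success depend on the join order, or store a constant fraction of the bits that it joins.

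Three questions remain open. The first is the optimal constant in Corollary 1. The second is whether Theorem 1(3) holds for operators that are sensitive to duplicates. The third is the worst case over arbitrary similarity relations, with distance measured by the length of a similarity chain.

## Appendix: Remaining Proofs

### A. Chaining for Embeddings

*Proof of Proposition 3.* Put $r_0=r-3\varepsilon$, $R_0=R+\varepsilon$ and $k=(d-4)/2$. For a unit vector $y$, let $\hat y$ be its nearest term, with ties broken in a fixed order.

Fix an order-independent operator of rank $b$. For $0<t\le R_0$, obtain $(x,p)$ by applying a uniformly random orthogonal map to two unit vectors at distance $t$. Set
$$\varphi(t)=\Pr[\hat p\notin K_{\hat x}].$$
If $t\le r-2\varepsilon$, then $\hat p\in N(\hat x)$, so $\varphi(t)=0$.

*Step 1: a recurrence.* Let $z=(x+p)/2$. Given $z$, we have $x=z-u$ and $p=z+u$, where $u$ is uniform on the sphere of radius $t/2$ in the $(d-1)$-dimensional space $z^\perp$. Draw $u'$ independently from the same sphere, and put $(x',p')=(z-u',z+u')$. Then
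$$\|p'-x\|^2=\|u+u'\|^2=t^2W,\qquad W=\frac{1+\cos\angle(u,u')}{2}.$$
The cosine $c$ has density proportional to $(1-c^2)^k$. So $W$ has density $C\,w^k(1-w)^k$ on $[0,1]$, for a normalizing constant $C$.

Given $W$, the law of $(x,p')$ is invariant under orthogonal maps. It is therefore the law that defines $\varphi(t\sqrt W)$. Lemma 2, applied to $(\hat x,\hat p)$ and $(\hat x',\hat p')$, gives
$$\varphi(t)^2\le2b\;\mathbb E\,\varphi(t\sqrt W).\tag{3}$$

*Step 2: solving the recurrence.* Put $\sigma(t)=(1-r_0^2/t^2)^k$ for $t>r_0$, and $\sigma(t)=0$ otherwise. For $t>r_0$ and $q=r_0^2/t^2$,
$$\mathbb E\,\sigma(t\sqrt W)=C\int_q^1(w-q)^k(1-w)^k\,dw=(1-q)^{2k+1}\le\sigma(t)^2.\tag{4}$$
The second equality uses the substitution $w=q+(1-q)w'$.

Let $\lambda$ be the supremum of $\varphi(t)/\sigma(t)$ over $r-2\varepsilon<t\le R_0$. It is finite, because $\sigma$ is nondecreasing and $\sigma(r-2\varepsilon)>0$. We have $\varphi\le\lambda\sigma$ on all of $(0,R_0]$. Inequalities (3) and (4) give $\lambda^2\le2b\lambda$. Hence
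$$\varphi(R_0)\le2b\,\sigma(R_0)=2b/\beta.$$

*Step 3: the triple.* Choose $\alpha\in(0,\pi/2]$ with $2-2\cos\alpha=R_0^2$. Draw a uniformly random orthonormal pair $(x,e)$, and put
$$p_1=x\cos\alpha+e\sin\alpha,\qquad p_2=x\cos\alpha-e\sin\alpha .$$
Each pair $(x,p_i)$ has the law that defines $\varphi(R_0)$. For every unit vector $y$,
$$\|y-p_1\|^2+\|y-p_2\|^2=4-4\langle x,y\rangle\cos\alpha\ge2R_0^2 .$$
So $y$ is at distance at least $R_0$ from some $p_i$, and at least $R$ from the corresponding $\hat p_i$. The triple $(\hat x,\hat p_1,\hat p_2)$ satisfies Definition 5. ∎

### B. Existence of Separating Tests

*Proof of Lemma 3.* Suppose a random 1-Lipschitz function $f$ satisfies $|f(x)-f(p)|>r$ with probability at least $\pi$, for each pair at distance at least $R$. Take $m=\lceil2\ln|\mathcal T|/\pi\rceil$ independent copies. The probability that some such pair is separated by none of them is less than $|\mathcal T|^2e^{-m\pi}\le1$. It remains to bound $\pi$.

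(1) Let $f(a)=\sum_jg_ja_j$, where the $g_j$ are independent uniform signs. This function is 1-Lipschitz and takes $d+1$ values. For a pair at distance $h\ge R$, the difference $f(x)-f(p)$ is distributed as a sum $S_h$ of $h$ independent signs. The last $h-R$ signs have a nonnegative sum with probability at least $1/2$. By symmetry,
$$\Pr[|S_h|>r]\ge\Pr[S_R>r].$$

Let $i=\lceil(R-r)/2\rceil$. Since $1\le r<R$, we have $1\le i\le R/2$. If exactly $i-1$ signs are negative, then $S_R>r$. The standard bound $\binom Ri\ge2^{RH(i/R)}/(R+1)$ and the monotonicity of $H$ on $[0,1/2]$ give
$$\Pr[S_R>r]\ge2^{-R}\binom R{i-1}\ge\frac{2^{-R}}R\binom Ri\ge\frac1{R(R+1)\,\beta_{\rm str}} .$$
Thus $m=O(d^3\beta_{\rm str})$.

(2) Let $f(a)=\langle g,a\rangle$ for a uniformly random unit vector $g$. This function is 1-Lipschitz. By rotational invariance, we may take $\pi=\Pr[|g_1|>r/R]$. The coordinate $g_1$ has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, where $c_d\ge1/2$. Integrating over $r/R<|t|\le r/R+1/d$ gives
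$$\pi\ge\frac1d\Big(1-\Big(\frac rR+\frac1d\Big)^2\Big)^{(d-3)/2}=\Omega\Big(\frac1{d\,\beta_{\rm emb}}\Big).$$
Thus $m=O(d\,\beta_{\rm emb}\log|\mathcal T|)$. ∎
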